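# Superlinear Convergence of Value-Policy Iterations by Pigeonhole

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Raman and Joshi [10, Theorem 3.27 and Corollary 3.28] that Value-Policy Iterations (VPI), with finitely many states and exact policy evaluation, converges superlinearly. Their proof follows Gargiani et al. [5] in using semismooth Newton theory, and the link with Newton's method was studied earlier by Puterman and Brumelle [9]. The simplest previous argument we know is that of Bokanowski, Maroso and Zidani [3] for ordinary policy iteration, which compares each iterate with a nearby optimal policy. We compare each iterate with a later iterate, after which the pigeonhole principle finishes the proof. This also bounds the number of iterations that fail to reduce the error by a given factor. We treat discounted problems with bounded costs, and stochastic shortest path problems in which a proper policy is optimal, improper policies have infinite cost, and either termination is uniform over proper policies or the controls are compact and the data continuous. The proofs are self-contained.

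## 1 Discounted Infinite-Horizon Problem

### 1.1 Notation

The states are $1,\dots,n$. At state $i$, a control $u\in U(i)$ costs $g(i,u)$ and leads to state $j$ with probability $p_{ij}(u)$. A stationary policy $\mu$ picks one control per state, which determines a cost vector $g_\mu$ and a transition matrix $P_\mu$. For a discount factor $\alpha\in(0,1)$, put

$$T_\mu J=g_\mu+\alpha P_\mu J,\qquad TJ(i)=\min_{u\in U(i)}\Big[g(i,u)+\alpha\sum_{j=1}^n p_{ij}(u)J(j)\Big].$$

Both operators preserve order, and $TJ\le T_\mu J$. Inequalities are entrywise, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the maximum norm for vectors and the maximum absolute row sum for matrices.

We need two assumptions:

1. The cost $g$ is bounded.
2. The minimum defining $TJ(i)$ is always attained.

Both hold in the setting of [10], where $U(i)$ is compact and $g(i,\cdot)$, $p_{ij}(\cdot)$ are continuous.

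The *resolvent* of a policy $\sigma$ is

$$R_\sigma=(I-\alpha P_\sigma)^{-1}=\sum_{j\ge0}(\alpha P_\sigma)^j .$$

The series shows that $R_\sigma\ge I$ and $\|R_\sigma\|\le M$, where $M=1/(1-\alpha)$. The cost of $\sigma$ is $J_\sigma=R_\sigma g_\sigma$, so $T_\sigma J_\sigma=J_\sigma$ and

$$V-J_\sigma=R_\sigma(V-T_\sigma V)\qquad\text{for all }V\in\mathbb R^n. \tag{1}$$

The optimal cost $J^*=\inf_\sigma J_\sigma$, taken entrywise, is finite by the first assumption.

### 1.2 Algorithm

Given any $J_0\in\mathbb R^n$, repeat the following for $k=0,1,\dots$

1. **Value Iteration:** Pick an integer $m_k\ge1$ and set $V_k=T^{m_k-1}J_k$. Pick a policy $\mu^{k+1}$ with $T_{\mu^{k+1}}V_k=TV_k$.
2. **Policy Evaluation:** Set $J_{k+1}=J_{\mu^{k+1}}$.

For $k\ge1$ we write the resolvent, the error and the step length as

$$R_k=R_{\mu^k},\qquad e_k=\|J_k-J^*\|,\qquad \Delta_k=\|J_k-J_{k+1}\|.$$

> **Remark 1.1.** In [10], $m_k$ is the first count at which the Bellman residual falls below $\rho$ times its last recorded value, and a tolerance test ends the run. We allow any $m_k\ge1$, so every $\rho\in(0,1)$ is covered. A run may be finite, in which case our statements refer to the iterates that exist.

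### 1.3 Convergence Bounds

One inequality carries the whole argument.

**Lemma 1.2 (Comparison Lemma)**
For $k\ge1$ we have $J_{k+1}\le J_k$, and for every policy $\sigma$,

$$J_{k+1}-J_\sigma\le \|R_\sigma-R_{k+1}\|\,\Delta_k\,\mathbf 1. \tag{2}$$

*Proof.* Since $TJ_k\le T_{\mu^k}J_k=J_k$ and $T$ preserves order, $TV_k\le V_k\le J_k$. Let $r=V_k-TV_k\ge0$. We have $T_\sigma V_k\ge TV_k$, with equality for $\sigma=\mu^{k+1}$, so (1) gives

$$V_k-J_\sigma\le R_\sigma r,\qquad V_k-J_{k+1}=R_{k+1}r .$$

The equality and $R_{k+1}\ge I$ give $0\le r\le V_k-J_{k+1}\le J_k-J_{k+1}$. Hence $J_{k+1}\le J_k$ and $\|r\|\le\Delta_k$. Subtracting the equality from the inequality gives $J_{k+1}-J_\sigma\le(R_\sigma-R_{k+1})r$, and (2) follows. □

**Corollary 1.3 (Comparison with a Later Iterate)**
For $k\ge1$ and $\ell\ge k+2$,

$$e_{k+1}\le 3M\,\|R_\ell-R_{k+1}\|\,e_k .$$

*Proof.* In (2), bound $\|R_\sigma-R_{k+1}\|$ by $2M$ and take the supremum over $\sigma$ in each entry. This gives $e_{k+1}\le2M\Delta_k$. Since $J^*\le J_{k+1}\le J_k$ and $M\ge1$, we get

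$$\Delta_k\le e_k\le\Delta_k+e_{k+1}\le3M\Delta_k\qquad(k\ge1).$$

Next take $\sigma=\mu^\ell$ in (2). Since $0\le J_{k+1}-J_{k+2}\le J_{k+1}-J_\ell$, we get $\Delta_{k+1}\le\|R_\ell-R_{k+1}\|\Delta_k$. Combine this with $e_{k+1}\le 3M\Delta_{k+1}$ and $\Delta_k\le e_k$. □

> **Remark 1.4.** The ingredients of Lemma 1.2 are known. Identity (1) is standard [1, 9]. Monotone improvement with several value iterations appears in [4, Lemma 1] and [10, Lemma 1.6]. For optimal $\sigma$, a bound by a difference of resolvents applied to the residual is used by Munos [8]. What matters here is that $\sigma$ may be a later iterate.

## 2 Stochastic Shortest Path Problem

### 2.1 Notation

Now let $\alpha=1$ and add an absorbing, cost-free terminal state. Vectors and matrices are still indexed by $1,\dots,n$, so $P_\mu$ is substochastic. The number $\gamma_\mu=\|P_\mu^n\|$ is the largest probability, over starting states, of not terminating within $n$ stages. The policy $\mu$ is *proper* if $\gamma_\mu<1$.

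We keep the assumptions of Section 1.1 and add two more, both of which are made in [10]:

3. Every improper policy has cost $+\infty$ from some state.
4. The optimal cost $J^*$ is attained by a proper policy $\mu^*$.

If $\sigma$ is proper, then $\|P_\sigma^j\|\le\gamma_\sigma^{\lfloor j/n\rfloor}$. So the series for $R_\sigma$ converges, (1) holds, and

$$R_\sigma\ge I,\qquad \|R_\sigma\|\le \frac{n}{1-\gamma_\sigma}. \tag{3}$$

### 2.2 Algorithm

We run the two steps of Section 1.2 from $J_0=J_{\mu^0}$, where $\mu^0$ is proper.

### 2.3 Convergence Bounds

To reuse Section 1.3 we must check that the iterates stay proper. The following criterion is due to Bertsekas and Tsitsiklis [2].

**Lemma 2.1 (Properness)**
If $T_\sigma V\le V$ for some $V\in\mathbb R^n$, then $\sigma$ is proper.

*Proof.* Iterating gives $T_\sigma^NV\le V$, that is,

$$\sum_{j<N}P_\sigma^jg_\sigma\le V-P_\sigma^NV\le2\|V\|\mathbf 1\qquad\text{for all }N.$$

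No state has cost $+\infty$, so $\sigma$ is proper by the third assumption. □

**Proposition 2.2**
Every $\mu^k$ is proper, and Lemma 1.2 holds for proper $\sigma$. Corollary 1.3 holds with any finite $M$ that bounds $\|R_{\mu^*}\|$ and all the $\|R_k\|$.

*Proof.* If $\mu^k$ is proper, then $TJ_k\le T_{\mu^k}J_k=J_k$. Hence $T_{\mu^{k+1}}V_k=TV_k\le V_k$, and $\mu^{k+1}$ is proper by Lemma 2.1. The proof of Lemma 1.2 now applies unchanged to proper $\sigma$. In the proof of Corollary 1.3, take $\sigma=\mu^*$ in place of the supremum over $\sigma$. □

## 3 Superlinear Rates of Convergence

### 3.1 The Pigeonhole Argument

By Corollary 1.3, an iteration reduces the error sharply whenever some later resolvent comes close to the one it produces. In a bounded set of matrices, this happens for all but finitely many iterations. For $\epsilon>0$, put

$$N(\epsilon,M)=\left\lceil \frac{3nM^2}{\epsilon}\right\rceil^{n^2}.$$

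**Theorem 3.1 (Discounted Problem)**
Under the assumptions of Section 1.1, let $M=1/(1-\alpha)$. For every run of VPI and every $\epsilon>0$, at most $N(\epsilon,M)$ indices $k\ge1$ satisfy $e_{k+1}>\epsilon e_k$. In particular, along every infinite run, $J_k\to J^*$ and

$$\|J_{k+1}-J^*\|=o(\|J_k-J^*\|).$$

*Proof.* The entries of each $R_k$ lie in $[0,M]$. Partition this interval into $q=\lceil3nM^2/\epsilon\rceil$ intervals of equal length. This partitions $[0,M]^{n\times n}$ into $N(\epsilon,M)$ boxes, each of diameter at most $nM/q\le\epsilon/(3M)$.

If a later resolvent lies in the same box as $R_{k+1}$, then $e_{k+1}\le\epsilon e_k$ by Corollary 1.3. So $e_{k+1}>\epsilon e_k$ forces $k+1$ to be the last visit to its box, and each box has at most one last visit. This proves the count.

On an infinite run, it follows that for each $\epsilon>0$ we have $e_{k+1}\le\epsilon e_k$ for all large $k$. This is the stated rate, and $\epsilon=1/2$ gives $e_k\to0$. □

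**Corollary 3.2 (Stochastic Shortest Path Problem)**
Under the assumptions of Section 2.1, suppose that $\gamma_\mu\le\gamma<1$ for all proper $\mu$. Then for VPI started from a proper policy, the conclusions of Theorem 3.1 hold with $M=n/(1-\gamma)$.

*Proof.* By (3), this $M$ bounds the resolvent of every proper policy. Proposition 2.2 then supplies Corollary 1.3, and the proof of Theorem 3.1 applies. □

These two statements contain Theorem 3.27 and Corollary 3.28 of [10]. Two hypotheses made there are not needed: that $\rho$ be small, and that there be no spurious greedy policies.

> **Remark 3.3.** The argument of [3] first proves convergence by monotonicity and compactness. It then shows that the set of greedy controls is upper semicontinuous, and uses this with continuity of the data to estimate a Newton step. Above there is no separate convergence proof, no topology on the controls, and no use of the Bellman equation $TJ^*=J^*$. The box count is an approximate form of Howard's argument [6] that policy iteration with finitely many controls must stop because it cannot revisit a policy. Playing the separation of iterates against boundedness is also the idea behind Kelley's convergence proof for cutting planes [7].

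### 3.2 Two Refinements

The count does not depend on the costs, the control sets or the $m_k$, and it yields an explicit global rate.

**Corollary 3.4 (Explicit Rate)**
In the setting of Theorem 3.1 or Corollary 3.2, for $k\ge1$,

$$e_{k+1}\le\frac{(4nM^2)^k}{(k!)^{1/n^2}}\;e_1 .$$

*Proof.* We may assume $e_{k+1}>0$. The errors are nonincreasing, so the ratios $e_2/e_1,\dots,e_{k+1}/e_k$ can be sorted as $1\ge t_1\ge\dots\ge t_k>0$. If $0<\epsilon<t_j$, then at least $j$ ratios exceed $\epsilon$, so

$$j\le N(\epsilon,M)\le(4nM^2/\epsilon)^{n^2}.$$

Letting $\epsilon\uparrow t_j$ gives $t_j\le4nM^2j^{-1/n^2}$. Multiply over $j=1,\dots,k$. □

Under the compactness and continuity assumed in [10], the uniform bound $\gamma$ can also be dropped, with $M$ now depending on the run.

**Corollary 3.5 (Shortest Paths without Uniform Termination)**
Under the assumptions of Section 2.1, suppose that each $U(i)$ is compact and that $g(i,\cdot)$ and $p_{ij}(\cdot)$ are continuous. Then every infinite run of VPI started from a proper policy satisfies $e_k\to0$ and $e_{k+1}=o(e_k)$.

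*Proof.* By Proposition 2.2 and the proof of Theorem 3.1, it is enough to show that $\sup_k\|R_k\|<\infty$. The $J_k$ decrease and are bounded below by $J^*$, so they have a limit $J_\infty$.

Suppose that $\|R_k\|\to\infty$ along a subsequence. The pairs $(g_\mu,P_\mu)$ form a compact set, so along a further subsequence $(g_{\mu^k},P_{\mu^k})\to(g_\sigma,P_\sigma)$ for some policy $\sigma$. Passing to the limit in $T_{\mu^k}J_k=J_k$ gives $T_\sigma J_\infty=J_\infty$, so $\sigma$ is proper by Lemma 2.1. Then $I-P_\sigma$ is invertible and $R_k\to R_\sigma$ along this subsequence, a contradiction. □

## References

[1] Dimitri P. Bertsekas. *Dynamic Programming and Optimal Control*, volume II, second edition. Athena Scientific, 2000.

[2] Dimitri P. Bertsekas and John N. Tsitsiklis. An analysis of stochastic shortest path problems. *Mathematics of Operations Research*, 16(3):580–595, 1991.

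[3] Olivier Bokanowski, Stefania Maroso, and Hasnaa Zidani. Some convergence results for Howard's algorithm. *SIAM Journal on Numerical Analysis*, 47(4):3001–3026, 2009.

[4] Yonathan Efroni, Gal Dalal, Bruno Scherrer, and Shie Mannor. Beyond the one step greedy approach in reinforcement learning. arXiv:1802.03654, 2018.

[5] M. Gargiani, A. Zanelli, D. Liao-McPherson, T. H. Summers, and J. Lygeros. Dynamic programming through the lens of semismooth Newton-type methods. *IEEE Control Systems Letters*, 6:2996–3001, 2022.

[6] Ronald A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

[7] James E. Kelley, Jr. The cutting-plane method for solving convex programs. *Journal of the Society for Industrial and Applied Mathematics*, 8(4):703–712, 1960.

[8] Rémi Munos. Performance bounds in $L_p$-norm for approximate value iteration. *SIAM Journal on Control and Optimization*, 46(2):541–561, 2007.

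[9] Martin L. Puterman and Shelby L. Brumelle. On the convergence of policy iteration in stationary dynamic programming. *Mathematics of Operations Research*, 4(1):60–69, 1979.

[10] Vishal Raman and Sunay Joshi. Value-Policy Iterations. Manuscript, May 2023.
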